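\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,bm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\Y}{\mathscr Y}
\newcommand{\U}{\mathscr U}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{A direct proof of the maximum principle for state-linear mean-field
forward-backward stochastic differential equations\\ with noisy observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the maximum principle of Wang, Xiao and Xing for
partially observed mean-field forward-backward systems. The drifts are linear in
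the state and its mean, the forward and observation noises are additive, and a
control is admissible if it is adapted both to its own observation and to the
uncontrolled one. We show that a needle variation of an admissible control is
again admissible. This removes the need for a density theorem, an auxiliary
control problem and a variational equation. It also yields a global minimum
condition for an arbitrary control domain, from which the original condition for
convex domains follows by differentiation. The initial value of the adjoint
process is assumed square integrable. This is necessary for the original
statement to hold, and is automatic if the gradient of the initial cost grows
linearly.

\smallskip\noindent\emph{Key words:} maximum principle; mean-field
forward-backward stochastic differential equation; needle variation; noisy
observation.
\end{abstract}

\section{Introduction}

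\subsection{Notation}

Fix $T>0$. A complete probability space $(\Omega,\F,\PP)$ carries a filtration
$(\F_t)$, an $\F_0$-measurable Gaussian vector $\xi$, and an $(\F_t)$-Brownian
motion $(w,\tilde w)$ in $\R^{r+\tilde r}$. As backward equations require,
$(w,\tilde w)$ has the martingale representation property. This holds, for
instance, if $\xi,w,\tilde w$ generate the filtration. All $\sigma$-fields contain
the null sets and all processes are jointly measurable. The filtration generated
by a process $Y$ is $(\F^Y_t)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$,
and $L^2(\mathscr G;U)$ for the square-integrable $\mathscr G$-measurable random
variables with values in $U$. Gradients are columns, and $C$ is a generic
constant.

For deterministic matrices $a_t,\bar a_t$ and a random vector $X$, a bold letter
denotes the mean-field operator, and a star its adjoint in $L^2(\Omega)$:
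\[
\bm a_tX=a_tX+\bar a_t\E X,\qquad \bm a_t^*X=a_t^\top X+\bar a_t^\top\E X .
\]
We define $\bm\alpha,\bm\beta,\bm\rho,\bm f$ likewise. For a matrix $z$ with
columns $z_j$, put $\bm\gamma_tz=\sum_j(\gamma_{jt}z_j+\bar\gamma_{jt}\E z_j)$.
Then $\bm\gamma_t^*X$ has columns $\gamma_{jt}^\top X+\bar\gamma_{jt}^\top\E X$.
The same convention applies to $\tilde{\bm\gamma}$.

\subsection{Motivation}

Under partial observation, a change of control alters the data on which the
control must be based. If $u$ and $v$ are admissible, there is no evident reason
why $u+\eps(v-u)$ should be. The usual remedy is to pass to a larger, convex class
of controls, and to prove by approximation that the optimal cost is unchanged.

There is a perturbation that needs no such remedy. At time $\tau$, choose a value
from the data in hand, hold it for a short while, and then return to $u$. During
the trial the input is known in advance, so its effect can be subtracted from the
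observation. The controller can therefore work out what it would have seen under
$u$, and is able to resume $u$ afterwards. Our proof rests on this remark.

\subsection{Problem statement}

The state $(x^v,y^v,z^v,\tilde z^v)$, with $x^v_t\in\R^n$ and $y^v_t\in\R^m$, and
the observation $Y^v$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx^v_t&=(\bm a_tx^v_t+b(t,v_t))dt+c_tdw_t,\\
-dy^v_t&=(\bm\alpha_tx^v_t+\bm\beta_ty^v_t+\bm\gamma_tz^v_t
 +\tilde{\bm\gamma}_t\tilde z^v_t+\psi(t,v_t))dt-z^v_tdw_t-\tilde z^v_td\tilde w_t,\\
x^v_0&=\xi,\qquad y^v_T=\bm\rho x^v_T,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{obs}
dY^v_t=(\bm f_tx^v_t+g(t,v_t))dt+h_td\tilde w_t,\qquad Y^v_0=0 .
\end{equation}
With $X^v_t=(x^v_t,\E x^v_t)$, the cost is
\begin{equation}\label{cost}
J[v]=\E\Big[\int_0^Tl(t,X^v_t,v_t)dt+\phi(X^v_T)+\varphi(y^v_0)\Big].
\end{equation}
Problem (MFC) of Wang, Xiao and Xing \cite{WXX} is to minimize $J$ over the
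admissible controls of Definition 2.1 below. Their main result,
\cite[Theorem 3.1]{WXX}, says that an optimal control satisfies a first-order
condition on the Hamiltonian, conditionally on the observation.

\subsection{Historical retrospect and contribution of this paper}

Lindquist \cite{L} treated the feedback loop by embedding the problem in one with
a fixed filtration; Georgiou and Lindquist \cite{GL} survey the subject. The class
of admissible controls used here, and the density argument that accompanies it,
are found in Bensoussan \cite{B}. Wang et al.\ \cite{WWX} carried them over to
linear-quadratic forward-backward systems, and \cite{WXX} to Problem (MFC). The
same reduction is still in use; see Guo and Wang \cite[Lemma 3.2]{GW}. Sun and
Xiong \cite{SX} avoid it for quadratic costs by completing the square. Another
line of work fixes the observation by a change of measure, under different
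hypotheses; see Baras et al.\ \cite{BEK}, Meng et al.\ \cite{MST}, and Zheng and
Shi \cite{ZS}.

The proof in \cite{WXX} has two stages. The first shows that the infimum of $J$
does not change on a larger class. It combines stability estimates, continuity of
$J$, and a density lemma whose proof is referred to \cite{B}. The second takes
convex variations in that class, introduces a variational forward-backward
equation, proves convergence of the difference quotients, and applies duality.
The present proof differs as follows.
\begin{itemize}
\item The first stage is replaced by Lemma 2.1, which says that needle variations
are admissible. Its proof involves no estimate, induction or limit.
\item Duality is applied to the actual difference of two states (Lemma 2.2), so
there is no variational equation. The one additional tool is Lebesgue's
differentiation theorem, applied to countably many functions.
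\item The conclusion is stronger. The optimal control minimizes the conditional
Hamiltonian globally, without convexity of the control domain or
differentiability in the control.
\end{itemize}

Most ingredients are classical. Needle variations are due to Pontryagin et al.\
\cite{P}, and are used under partial observation in \cite{BEK,ZS}, where the
filtration is fixed and their admissibility is immediate. Increment formulas go
back to Rozonoer \cite{R}. The adjoint equation is that of \cite{WXX}, and is of
the type introduced by Peng \cite{Pe}. The closest precedent of Lemma 2.1 is the
fact that delayed controls preserve the observation filtration
\cite[Example 3]{GL}, which also underlies the density lemma. What we add is that
a delay on a single interval suffices, after which an arbitrary admissible control
may be resumed. We do not know an earlier proof along these lines.

One point of integrability needs care. The growth bound printed in \cite{WXX} for
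$\varphi_y$ is quadratic. When $y^u_0$ is random, this does not ensure the square
integrability of the adjoint process asserted there (Example 3.1). We therefore
assume that $\varphi_y(y^u_0)$ is square integrable, which the conclusion of
\cite[Theorem 3.1]{WXX} itself implies. Thus the theorem is proved in every case
in which its statement can hold.

Section 2 gives the assumptions and the two lemmas. Section 3 proves the maximum
principle and recovers the sufficient condition of \cite{WXX}. Section 4 contains
closing remarks. The Appendix adapts one step to the borderline case in which
$y^u_0$ is random and $\varphi_y$ grows faster than linearly. In that case
mean-square estimates, the only kind used in \cite{WXX}, do not control the Taylor
remainder of $\varphi$.

\section{Problem formulation and preliminaries}

Let $U\subseteq\R^d$ be nonempty. All coefficients are deterministic and Borel.
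We assume (H1) and (H2) throughout.

\head{(H1)} The matrix coefficients in \eqref{state} and \eqref{obs} are bounded.
The functions $b,\psi$ are continuous in $v$, and
$|b(t,v)|+|\psi(t,v)|\le C(1+|v|)$. Also $\E\int_0^T|g(t,v_t)|^2dt<\infty$ for every
square-integrable adapted $v$.

\head{(H2)} The functions $l,\phi,\varphi$ and their gradients
$l_X=(l_x,l_{\bar x})$, $\phi_X=(\phi_x,\phi_{\bar x})$, $\varphi_y$ are continuous
in $(X,v)$, $X$ and $y$, respectively, and
\[
|l|+|l_X|^2\le C(1+|X|^2+|v|^2),\quad
|\phi|+|\phi_X|^2\le C(1+|X|^2),\quad
|\varphi|+|\varphi_y|\le C(1+|y|^2).
\]

The next hypothesis is used only where it is mentioned.

\head{(H3)} The set $U$ is convex, and $b,\psi,l$ are continuously differentiable
in $v$, with $b_v,\psi_v$ bounded and $|l_v|\le C(1+|X|+|v|)$.

\medskip
The standing assumptions of \cite{WXX} imply (H1)--(H3). We use two standard
facts.
\begin{itemize}
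\item[(F1)] A linear mean-field forward or backward equation with bounded
deterministic coefficients and square-integrable data has a unique
square-integrable solution. Its first component is continuous, with
square-integrable supremum. For a homogeneous forward equation,
$\sup_t\|k_t\|\le C\|k_0\|$. See \cite{BLP}; the contraction argument is
unaffected by a nontrivial $\F_0$.
\item[(F2)] (Vitali's theorem.) Let $Z_j\to Z$ in $L^2$ of a finite measure space,
and let $F(\omega,z)$ be measurable in $\omega$ and continuous in $z$. If
$|F|\le C(1+|z|)$, then $F(\cdot,Z_j)\to F(\cdot,Z)$ in $L^2$. If
$|F|\le G(\omega)+C|z|^2$ with $G$ integrable, the convergence holds in $L^1$.
\end{itemize}

Let $Y^0$ be the observation obtained by deleting $b$ and $g$ from \eqref{state}
and \eqref{obs}, and put $\Y_t=\F^{Y^0}_t$.

\head{Definition 2.1} (\cite{B,WXX}). Let $\U^0_{ad}$ consist of the
$(\Y_t)$-adapted, $U$-valued processes $v$ with $\E\sup_t|v_t|^2<\infty$. Such a
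$v$ is \emph{admissible}, written $v\in\U_{ad}$, if it is also
$(\F^{Y^v}_t)$-adapted. A control is \emph{optimal} if it minimizes $J$ over
$\U_{ad}$.

\medskip
Let $\Psi$ be the transition matrix of $a$. Variation of constants gives
\begin{equation}\label{volterra}
Y^v_t=Y^0_t+\int_0^tK(t,s,v_s)ds+e^v_t,\qquad
K(t,s,\nu)=g(s,\nu)+\Big(\int_s^tf_\theta\Psi(\theta,s)d\theta\Big)b(s,\nu),
\end{equation}
where the continuous deterministic function $e^v$ collects the mean-field terms.
For $v\in\U^0_{ad}$, this shows that $\F^{Y^v}_t\subseteq\Y_t$. If $v$ is
admissible, solving \eqref{volterra} for $Y^0$ gives the reverse inclusion. Hence
\emph{$v\in\U^0_{ad}$ is admissible if and only if $\F^{Y^v}_t=\Y_t$ for all $t$.}

\head{Lemma 2.1.} \emph{Let $u\in\U_{ad}$, $0\le\tau<\tau+\eps\le T$ and
$\zeta\in L^2(\Y_\tau;U)$. The control $v$ equal to $\zeta$ on $[\tau,\tau+\eps)$
and to $u$ elsewhere is admissible.}

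\head{Proof.} Clearly $v\in\U^0_{ad}$. Up to time $\tau$ we have $Y^v=Y^u$, so
$\F^{Y^v}_t=\Y_t$ for $t\le\tau$.

For $\tau\le t\le\tau+\eps$, the integral in \eqref{volterra} is measurable with
respect to $\Y_\tau=\F^{Y^v}_\tau$. Hence $Y^0_t$ is $\F^{Y^v}_t$-measurable, and
$\F^{Y^v}_t=\Y_t$ up to time $\tau+\eps$.

For $t\ge\tau+\eps$, the difference
\[
Y^v_t-Y^u_t=\int_\tau^{\tau+\eps}\big[K(t,s,\zeta)-K(t,s,u_s)\big]ds+e^v_t-e^u_t
\]
is measurable with respect to $\Y_{\tau+\eps}=\F^{Y^v}_{\tau+\eps}$. Thus $Y^u$ is
$(\F^{Y^v}_t)$-adapted on all of $[0,T]$, and
$\Y_t=\F^{Y^u}_t\subseteq\F^{Y^v}_t$. \done

Now fix $u\in\U_{ad}$ such that
\begin{equation}\label{int}
\E|\varphi_y(y^u_0)|^2<\infty .
\end{equation}
This is automatic if $\varphi_y$ has linear growth or $\F_0$ is trivial. Put
\[
L_t=l_x(t,X^u_t,u_t)+\E\,l_{\bar x}(t,X^u_t,u_t),\qquad
\Phi=\phi_x(X^u_T)+\E\,\phi_{\bar x}(X^u_T).
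\]
The adjoint system of \cite{WXX} reads
\begin{align}
dk_t&=\bm\beta_t^*k_tdt+\bm\gamma_t^*k_tdw_t+\tilde{\bm\gamma}_t^*k_td\tilde w_t,
 & k_0&=-\varphi_y(y^u_0),\label{k}\\
-dp_t&=(\bm a_t^*p_t+L_t-\bm\alpha_t^*k_t)dt-q_tdw_t-\tilde q_td\tilde w_t,
 & p_T&=\Phi-\bm\rho^*k_T.\label{p}
\end{align}
Applying (F1) first to $k$ and then to $(p,q,\tilde q)$ gives a unique
square-integrable solution. Conversely, if a solution $k$ of \eqref{k} is square
integrable on $[0,T]\times\Omega$, then $k_t-k_0\in L^2(\Omega)$ for all $t$ and
$k_t\in L^2(\Omega)$ for some $t$, so \eqref{int} holds.

Along the trajectory of $u$, the Hamiltonian $H$ of \cite{WXX} equals
\[
\HH_t(\nu)=\ip{p_t}{b(t,\nu)}-\ip{k_t}{\psi(t,\nu)}+l(t,X^u_t,\nu)
\]
plus terms free of $\nu$. Under (H3), $H_v$ is therefore the gradient
$\nabla\HH_t$. By (H1), (H2) and (F1), there is an integrable $G$ with
\begin{equation}\label{Hbound}
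|\HH_t(\nu)|\le G+C|\nu|^2\qquad\text{for all } t,\nu .
\end{equation}
For another control $v$, write $\delta x=x^v-x^u$,
$\delta b_t=b(t,v_t)-b(t,u_t)$, and similarly $\delta X,\delta y,\delta\psi$.

\head{Lemma 2.2.} \emph{For every $v\in\U_{ad}$,
\begin{equation}\label{increment}
J[v]-J[u]=\E\int_0^T\big[\HH_t(v_t)-\HH_t(u_t)\big]dt+R_1+R_2+R_3,
\end{equation}
where}
\begin{align*}
R_1&=\E\int_0^T\big[l(t,X^v_t,v_t)-l(t,X^u_t,v_t)
 -\ip{l_X(t,X^u_t,u_t)}{\delta X_t}\big]dt,\\
R_2&=\E\big[\phi(X^v_T)-\phi(X^u_T)-\ip{\phi_X(X^u_T)}{\delta X_T}\big],\\
R_3&=\E\big[\varphi(y^v_0)-\varphi(y^u_0)-\ip{\varphi_y(y^u_0)}{\delta y_0}\big].
\end{align*}

\head{Proof.} Apply It\^o's formula to $\ip{k}{\delta y}$ and to
$\ip{p}{\delta x}$. The stochastic integrals have mean zero by (F1). The terms in
$\bm\beta,\bm\gamma,\tilde{\bm\gamma},\bm a$ cancel against their adjoints, which
leaves
\begin{align}
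\E\ip{k_0}{\delta y_0}&=\E\ip{k_T}{\bm\rho\,\delta x_T}
 +\E\int_0^T\ip{k_t}{\bm\alpha_t\delta x_t+\delta\psi_t}dt,\label{dual}\\
\E\ip{\Phi}{\delta x_T}&=\E\ip{k_T}{\bm\rho\,\delta x_T}
 +\E\int_0^T\big[\ip{k_t}{\bm\alpha_t\delta x_t}+\ip{p_t}{\delta b_t}
 -\ip{L_t}{\delta x_t}\big]dt.\notag
\end{align}
Subtracting the first identity from the second gives
\[
\E\Big[\int_0^T\ip{L_t}{\delta x_t}dt+\ip{\Phi}{\delta x_T}
+\ip{\varphi_y(y^u_0)}{\delta y_0}\Big]
=\E\int_0^T\big[\ip{p_t}{\delta b_t}-\ip{k_t}{\delta\psi_t}\big]dt .
\]
The left side is the sum of the three linear terms subtracted in $R_1,R_2,R_3$.
Comparison with \eqref{cost} gives \eqref{increment}. \done

The derivation of \eqref{dual} did not use the value of $k_0$. So \eqref{dual}
holds for the solution of the equation in \eqref{k} started from any
$k_0\in L^2(\F_0;\R^m)$.

\section{Optimal solution of Problem (MFC)}

\subsection{Optimality conditions}

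\head{Theorem 3.1.} \emph{Assume (H1) and (H2), and let $u$ be an optimal control
satisfying \eqref{int}. Then \eqref{k}--\eqref{p} has a unique square-integrable
solution. For almost every $t$ and all $\zeta\in L^2(\F^{Y^u}_t;U)$,
\begin{equation}\label{global}
\E\big[\HH_t(\zeta)-\HH_t(u_t)\,\big|\,\F^{Y^u}_t\big]\ge0\quad\text{a.s.}
\end{equation}
If (H3) also holds, then for the same $t$ and $\zeta$,}
\begin{equation}\label{local}
\E\big[\ip{\nabla\HH_t(u_t)}{\zeta-u_t}\,\big|\,\F^{Y^u}_t\big]\ge0
\quad\text{\emph{a.s.}}
\end{equation}

For constant $\zeta=\nu\in U$, inequality \eqref{local} is the condition of
\cite[Theorem 3.1]{WXX}.

\head{Proof.} Existence and uniqueness were noted after \eqref{p}. Recall that
$\F^{Y^u}_t=\Y_t$.

\step{Step 1: Needle variation.} We claim that for $\tau<T$ and
$\zeta\in L^2(\Y_\tau;U)$,
\begin{equation}\label{key}
\liminf_{\eps\downarrow0}\frac1\eps\int_\tau^{\tau+\eps}
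\E\big[\HH_t(\zeta)-\HH_t(u_t)\big]dt\ge0 .
\end{equation}
Suppose that $\varphi_y$ has linear growth or that $\F_0$ is trivial. The
remaining case of \eqref{key} is proved in the Appendix. Let $v$ be the control of
Lemma 2.1. It is admissible, so $J[v]\ge J[u]$. By \eqref{increment}, it suffices
to show that each $R_i$ is $o(\eps)$.

The norms $\|\delta b_t\|$ and $\|\delta\psi_t\|$ are bounded, and vanish off
$[\tau,\tau+\eps)$. Gronwall's inequality gives $\sup_t\|\delta x_t\|\le C\eps$.
Taking $k_0=\delta y_0$ in \eqref{dual} gives
$\|\delta y_0\|^2\le C\eps\|\delta y_0\|$, so $\|\delta y_0\|\le C\eps$. By the
Cauchy--Schwarz inequality,
\[
|R_1|\le C\eps\Big(\E\int_0^T\!\!\int_0^1
\big|l_X(t,X^u_t+\theta\,\delta X_t,v_t)-l_X(t,X^u_t,u_t)\big|^2
d\theta\,dt\Big)^{1/2}.
\]
Since $\delta X\to0$ and $v\to u$ in $L^2([0,T]\times\Omega)$, (F2) shows that
$R_1=o(\eps)$. The same argument applies to $R_2$, and to $R_3$ if $\varphi_y$ has
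linear growth. If $\F_0$ is trivial, then $y^u_0$ and $y^v_0$ are constants, and
$R_3=o(\eps)$ by differentiability of $\varphi$.

\step{Step 2: Lebesgue points.} Let $U_0$ be a countable dense subset of $U$. For
$\tau>0$, consider the algebra generated by the events $\{Y^0_s\in B\}$, where
$s<\tau$ is rational and $B$ is a box with rational corners. It is countable, and
it generates $\Y_\tau$ up to null sets because $Y^0$ is continuous. Let
$\mathscr D_\tau$ be the set of $U_0$-valued simple functions over this algebra.
Then $\mathscr D_\tau$ is dense in $L^2(\Y_\tau;U)$ and lies in the countable set
$\mathscr D_T$.

Almost every $\tau\in(0,T)$ is a Lebesgue point of all the integrable functions
$t\mapsto\E[\HH_t(\zeta)-\HH_t(u_t)]$, $\zeta\in\mathscr D_T$. For such a $\tau$,
\eqref{key} gives
\[
\E\,\HH_\tau(\zeta)\ge\E\,\HH_\tau(u_\tau)
\]
for all $\zeta\in\mathscr D_\tau$. By \eqref{Hbound} and (F2), this extends to all
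$\zeta\in L^2(\Y_\tau;U)$. Replacing $\zeta$ by $\zeta1_A+u_\tau1_{A^c}$, with
$A\in\Y_\tau$ arbitrary, proves \eqref{global}.

\step{Step 3: Differentiation.} Under (H3), apply \eqref{global} to
$u_t+\lambda(\zeta-u_t)$, divide by $\lambda\in(0,1)$, and let
$\lambda\downarrow0$. The difference quotients are dominated by the integrable
variable $C(1+|p_t|+|k_t|+|X^u_t|+|u_t|+|\zeta|)\,|\zeta-u_t|$. This proves
\eqref{local}. \done

The sufficient condition \cite[Theorem 3.2]{WXX} follows from the same increment
formula by the usual convexity argument.

\head{Theorem 3.2.} \emph{Assume (H1)--(H3). Let $b,\psi$ be affine in $v$, and let
$l(t,\cdot,\cdot)$, $\phi$, $\varphi$ be convex. If $u\in\U_{ad}$ satisfies
\eqref{global} for almost every $t$ and all constants $\zeta\in U$, then $u$ is
optimal.}

\head{Proof.} A convex function of quadratic growth has a gradient of linear
growth, so \eqref{int} holds. Summing over level sets extends \eqref{global} to
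$\mathscr D_t$, and (F2) extends it to $L^2(\Y_t;U)$. Step 3 then gives
\eqref{local}. For $v\in\U_{ad}$, convexity gives $R_2,R_3\ge0$. Convexity of $l$
in \eqref{increment} therefore yields
\[
J[v]-J[u]\ge\E\int_0^T\ip{\nabla\HH_t(u_t)}{v_t-u_t}dt\ge0 .
\]
\done

\subsection{The integrability condition}

The following example is not needed for the proofs. It shows that \eqref{int}
does not follow from optimality and the assumptions as printed in \cite{WXX}.

\head{Example 3.1.} Take $n=d=r=\tilde r=1$, $m=2$, $T=5$, $U=\R$,
$\xi\sim N(0,1)$, and the filtration generated by $\xi,w,\tilde w$. The function
$F(s)=se^{s^2/5}$ satisfies $F'\ge1$, and $|F|$ is convex. Let $f=h=1$,
\[
\psi(t,v)=(\sqrt{1+v^2},\,0)^\top,\qquad l=(F^{-1}(v)-x)^2,\qquad
\varphi(y)=y_1^2\sin y_2,
\]
and let all other coefficients vanish. The assumptions of \cite{WXX} hold. For
every $v$ we have $x^v_t=\xi$ and $Y^v_t=\xi t+\tilde w_t$. The second component
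of $y^v$ is zero, so $\varphi(y^v_0)=0$.

Put $\hat\xi_t=\E[\xi|\Y_t]=Y^0_t/(1+t)$ and $u_t=F(\hat\xi_t)$. Since
$|u_t|\le\E[\,|F(\xi)|\mid\Y_t]$ and $F(\xi)\in L^2$, Doob's inequality shows that
$u$ is admissible. It is optimal, because $\hat\xi_t$ is the least-squares estimate
of $\xi$. By Jensen's inequality, the first component $\eta$ of $y^u_0$ satisfies
\[
\eta\ge\int_4^5\E[\,|u_t|\mid\xi]\,dt
\ge\int_4^5\Big|F\Big(\frac{t\xi}{1+t}\Big)\Big|dt\ge|F(4\xi/5)| .
\]
As $64/125>1/2$, it follows that $\E\eta^4=\infty$. But
$\varphi_y(y^u_0)=(0,\eta^2)^\top$. Hence \eqref{int} fails, and \eqref{k} has no
square-integrable solution.

\section{Concluding remarks}

The maximum principle for Problem (MFC) can be proved without leaving the class
of admissible controls. Two remarks delimit the method. (1) Lemma 2.1 uses only
the additive structure \eqref{volterra}. It does not cover observations that are
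nonlinear in the state, or controls that are not $(\Y_t)$-adapted. (2) We neither
use nor reprove the equality of the infima over $\U_{ad}$ and $\U^0_{ad}$
\cite[Theorem 2.1]{WXX}. The filtering equations and linear-quadratic formulas of
\cite{WXX} are not treated here.

\section*{Appendix}

We prove \eqref{key} under (H1), (H2) and \eqref{int} alone. The needle is stopped
early when $u$ is large, which makes $\delta y_0$ bounded. Fix $N\ge1$, put
$\lambda_t=1+|\zeta|+|u_t|$, and let
\[
\sigma=(\tau+\eps)\wedge\inf\Big\{t\ge\tau:\int_\tau^t\lambda_sds\ge N\eps\Big\}.
\]
Let $v\in\U^0_{ad}$ equal $\zeta$ on $[\tau,\sigma)$ and $u$ elsewhere.

\step{Admissibility.} Since $u$ is measurable and $(\Y_t)$-adapted, there is a
Borel functional $\pi$ with $u_t=\pi(t,Y^0_{\cdot\wedge t})$ for almost every
$(t,\omega)$. Let $u'$ equal $u$ before $\tau$ and $\zeta$ from $\tau$ on. As
$\F^{Y^v}_t=\Y_t$ for $t\le\tau$, the continuous process
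\[
Z_t=Y^v_t-\int_0^tK(t,s,u'_s)ds-e^v_t
\]
is $(\F^{Y^v}_t)$-adapted. By \eqref{volterra}, it equals $Y^0$ on $[0,\sigma]$.
Thus $\hat u_t=\pi(t,Z_{\cdot\wedge t})$ is $(\F^{Y^v}_t)$-progressive and equals
$u_t$ for almost every $t\le\sigma$. Replacing $u$ by $\hat u$ in the definition of
$\sigma$ does not change $\sigma$, which is therefore an $(\F^{Y^v}_t)$-stopping
time. Consequently
\[
Y^v_t-Y^u_t=\int_0^t1_{[\tau,\sigma)}(s)\big[K(t,s,\zeta)-K(t,s,\hat u_s)\big]ds
+e^v_t-e^u_t
\]
is $\F^{Y^v}_t$-measurable. Hence $\Y_t=\F^{Y^u}_t\subseteq\F^{Y^v}_t$, and $v$ is
admissible.

\step{Remainders.} We have $\int_0^T(|\delta b_t|+|\delta\psi_t|)dt\le CN\eps$ a.s.
Gronwall's inequality, first for $\E\,\delta x$ and then pathwise, gives
$\sup_t|\delta x_t|\le CN\eps$ a.s. So $R_1,R_2=o(\eps)$ as in Step 1.

Let $k$ solve the equation in \eqref{k} from an arbitrary
$k_0=\kappa\in L^2(\F_0;\R^m)$. Its mean solves a linear ordinary differential
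equation, so $|\E k_t|\le C\E|\kappa|$. Treat the mean as a forcing term. The usual
estimate for linear stochastic equations, conditionally on $\F_0$, gives
\[
\E\big[\sup\nolimits_t|k_t|^2\,\big|\,\F_0\big]\le C(|\kappa|+\E|\kappa|)^2,
\qquad\text{and hence}\qquad \E\sup\nolimits_t|k_t|\le C\E|\kappa| .
\]
By \eqref{dual}, $|\E\ip{\kappa}{\delta y_0}|\le CN\eps\,\E|\kappa|$ for all such
$\kappa$. This means that $|\delta y_0|\le CN\eps$ a.s. Therefore
\[
|R_3|\le CN\eps\;\E\int_0^1
|\varphi_y(y^u_0+\theta\,\delta y_0)-\varphi_y(y^u_0)|\,d\theta=o(\eps),
\]
by dominated convergence with a multiple of $1+|y^u_0|^2$ as majorant.

\step{Conclusion.} From here on $k$ is again the adjoint process. Optimality and
\eqref{increment} give
$\E\int_\tau^\sigma[\HH_t(\zeta)-\HH_t(u_t)]dt\ge o(\eps)$. By \eqref{Hbound}, the
integrand is bounded in absolute value, uniformly in $t$, by an integrable variable
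$G'$. Moreover $\sigma=\tau+\eps$ on $\{\sup_t\lambda_t\le N\}$. So the lower limit
in \eqref{key} is at least $-\E[G'1_{\{\sup_t\lambda_t>N\}}]$. Letting
$N\to\infty$ proves \eqref{key}. \done

\end{document}
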